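\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\one{\mathbf{1}}
\newcommand\absn[1]{\|#1\|_{\mathrm{abs}}}
\DeclareMathOperator{\rt}{rt}
\DeclareMathOperator{\diag}{diag}

\title{Low Arboricity Sparsifiers for the Cycle Space,\\ and Effective Resistances under Edge Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a connected undirected graph with $n$ vertices and positive integer weights at most $W$. We show that the projection onto the cycle space of $G$ is spectrally approximated, within $1\pm\epsilon$, by a matrix supported on $\epsilon^{-2}(nW)^{o(1)}$ forests. The nodes of these forests are circulations, and each edge of $G$ is used by only $(nW)^{o(1)}$ of them. We use this to label the vertices and edges of $G$ with $\epsilon^{-2}(nW)^{o(1)}$ bits each, so that for all vertices $s,t$ and every edge set $F$, the labels of $s$, $t$ and $F$ alone determine the effective resistance between $s$ and $t$ in $G-F$ within $1\pm\epsilon$. The label length does not depend on the number of failed edges.
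\end{abstract}

\section{Introduction}

Let $G=(V,E,w)$ be a weighted graph with Laplacian $L$. Following Spielman and Teng \cite{ST04}, a reweighted subgraph with Laplacian $L'$ is a \textbf{spectral sparsifier} of $G$ if
\begin{equation}\label{eq:sparsifier}
(1-\epsilon)L\preceq L'\preceq(1+\epsilon)L .
\end{equation}
Sparsifiers with $O(n\log n/\epsilon^2)$ edges were constructed in \cite{SS08}, and with $O(n/\epsilon^2)$ edges in \cite{BSS09}. Chu, Cohen, Pachocki and Peng \cite{CCPP18}, using \cite{MSS15}, showed that a union of $O(1/\epsilon^2)$ forests suffices. Low arboricity makes a sparsifier local. If each vertex remembers its weighted degree and its parent edge in each forest, then the boundary of a set $S$ can be estimated from the data held by $S$.

We ask whether the effect of \emph{damage} to a graph can be estimated just as locally. If a set $F$ of edges fails, can the new effective resistance $R_{G-F}(s,t)$ be read from a little data held by $s$, $t$ and the failed edges?

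The matrix that governs this question is the projection $K$ onto the cycle space. If $f$ is the suitably scaled unit electrical flow from $s$ to $t$, and $s,t$ remain connected, then
\[
R_{G-F}(s,t)=R_G(s,t)+f_F^T(K_{FF})^+f_F .
\]
Since a submatrix of $K$ is inverted, a small additive error in $K$ is of no use: on a cycle, every entry of $K$ is $\pm1/n$. A sparsifier of $G$ does not help either, because the edges it discards may be the only survivors in some cut.

Our primary result is a multiplicative, low arboricity approximation of $K$. Throughout, $G$ is a connected simple undirected graph with $n$ vertices, $m$ edges and integer weights in $[1,W]$. We put $N=\max(nW,16)$ and write $\kappa$ for any quantity of the form
\[
\kappa=\exp\Big(O\big(\sqrt{\log N\log\log N}\big)\Big)=N^{o(1)} .
\]

\begin{theorem}\label{thm:main}
For every such $G$ and every $\epsilon\in(0,1)$ there are a matrix $Z$, with rows indexed by $E$, and a symmetric matrix $A$ such that
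\[
(1-\epsilon)K\preceq ZAZ^T\preceq(1+\epsilon)K .
\]
The columns of $Z$ lie in the cycle space, each row of $Z$ has at most $\kappa$ nonzero entries, and the off-diagonal support of $A$ is a union of $\kappa/\epsilon^2$ forests.
\end{theorem}

So each edge can keep $\kappa/\epsilon^2$ numbers, from which every principal submatrix $K_{FF}$ is recovered within $1\pm\epsilon$. With a similar treatment of $f$, this answers our question.

\begin{theorem}\label{thm:labels}
For every such $G$ and every $\epsilon\in(0,1)$, the vertices and edges of $G$ can be given labels of $\kappa/\epsilon^2$ bits with the following property. For all $s,t\in V$ and all $F\subseteq E$, a deterministic polynomial time algorithm that sees only the labels of $s$, $t$ and the edges of $F$ decides whether $s$ and $t$ are connected in $G-F$. If they are, it computes $R_{G-F}(s,t)$ within a factor $1\pm\epsilon$.
\end{theorem}

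Without failures, the embedding of Spielman and Srivastava \cite{SS08} gives resistance labels of $O(\log n/\epsilon^2)$ numbers. With failures, labeling schemes for general graphs have been studied for connectivity and approximate distances, beginning with Dory and Parter \cite{DP21}; see \cite{IEWM23,LPS25} for deterministic connectivity labels. The use of circulations to detect cuts is due to Pritchard and Thurimella \cite{PT11}. Freedman and Hastings \cite{FH21} showed that every graph has a cycle basis using each edge $O(\log^2n)$ times. Such a basis determines the kernel of $K_{FF}$, but it comes with no control on the nonzero eigenvalues. Resistances in changing graphs have also been studied through dynamic algorithms \cite{DGGP19,CGHPS20,GKPZZ26,Inc26}, which have access to the whole graph. To our knowledge, Theorem \ref{thm:labels} is the first labeling scheme of subpolynomial length for resistances under edge failures in general graphs.

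The proof has three steps. We first solve a congestion version of the problem, in which circulations are expanded in a family of small overlap without overloading any edge. We then pass from congestion to energy, using capacities supplied by the localization theorem of Schild, Rao and Srivastava \cite{SRS18}. This writes $K$ exactly as $ZMZ^T$, where $M$ is dense but keeps a small norm when its entries are replaced by their absolute values. Finally, the theorem of \cite{CCPP18} replaces any such $M$ by a few forests.

\section{Preliminaries}

We write $\lambda$ for any quantity of the form $\log^{O(1)}N$. Like $\kappa$, it may change from line to line. Fix the integer
\[
k=\Big\lceil\exp\sqrt{\log N\log\log N}\,\Big\rceil ,
\qquad\text{so that}\qquad k^{O(1)}\lambda^{O(\log N/\log k)}\le\kappa .
\]
Absolute values of vectors and matrices, and the relation $\le$ between them, are entrywise. We abbreviate $x^TLx$ to $L(x)$.

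\subsection{Electrical Flows and Effective Resistance}

Orient the edges arbitrarily. The net outflow of a flow $f$ is $\partial f\in\mathbb R^V$, and $f$ is a \textbf{circulation} if $\partial f=0$. The \textbf{load} of a family of flows $f_a$ is the vector $\sum_a|f_a|$. Its \textbf{overlap} is the largest number of members that are nonzero on one edge.

The \textbf{scaled} version of a flow $f$ has entries $f_e/\sqrt{w_e}$, so its squared norm is the energy of $f$. Let $B$ be the matrix whose row for $e=uv$ is $\sqrt{w_e}(\one_u-\one_v)^T$. Then $L=B^TB$. The cycle space, consisting of the scaled circulations, is $\ker B^T$, and the orthogonal projection onto it is
\[
K=I-BL^+B^T .
\]
The scaled unit electrical flow from $s$ to $t$ is $f=BL^+(\one_s-\one_t)$, and $R_G(s,t)=\|f\|^2$. For $s\ne t$ this lies in $[1/(nW),n]$. Every $x$ satisfies $(x_s-x_t)^2\le R_G(s,t)L(x)$.

\begin{lemma}\label{lem:delete}
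Let $s\neq t$, $F\subseteq E$ and $\tau>0$. Put $\|v\|_\tau^2=v^T(K_{FF}+\tau I)^{-1}v$ and $R_\tau=\|f\|^2+\|f_F\|_\tau^2$. Then $\|c_F\|_\tau\le\|c\|$ for every scaled circulation $c$, and
\[
\frac1{R_{G-F}(s,t)}\le\frac1{R_\tau}\le\frac1{R_{G-F}(s,t)}+\tau mW ,
\]
where the resistance between disconnected vertices is infinite.
\end{lemma}

\begin{proof}
Least squares gives $\|v\|_\tau^2=\min_c\big(\|c\|^2+\|v-c_F\|^2/\tau\big)$, where $c$ ranges over scaled circulations. This proves the first claim. The scaled unit flows from $s$ to $t$ are the vectors $f-c$, and $\|f-c\|^2=\|f\|^2+\|c\|^2$. So $R_\tau$ is the effective resistance after the weights in $F$ are multiplied by $\tau/(1+\tau)$. The second claim follows, because the reciprocal of the resistance is the least energy of a potential $x\in[0,1]^V$ with $x_s=1$ and $x_t=0$.
\end{proof}

\subsection{Localization}

Let $\absn M$ be the spectral norm of $|M|$. This norm is submultiplicative, and $\|M\|\le\absn M\le\sqrt D\,\|M\|$ if $M$ has $D$ columns. The \textbf{Schur test} states that if $p,q$ are positive vectors with $|M|q\le\alpha p$ and $|M|^Tp\le\beta q$, then $\absn M\le\sqrt{\alpha\beta}$. Conversely, if $M$ is symmetric of order $D$ and $\absn M\le\rho$, then $p=\sum_{j\ge0}(|M|/2\rho)^j\one$ satisfies
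\begin{equation}\label{eq:perron}
|M|p\le2\rho p,\qquad p\ge\one,\qquad\|p\|\le2\sqrt D .
\end{equation}

\begin{theorem}[\cite{SRS18}, Theorem 1.5]\label{thm:srs}
Every weighted graph on $n$ vertices satisfies $\absn{BL^+B^T}=O(\log^2n)$.
\end{theorem}

Parallel edges are allowed, since merging them does not change this norm.

\begin{lemma}\label{lem:cross}
Let $H$ be a weighted multigraph on $V$ with $N^{O(1)}$ edges and $L_H\preceq L$. Then $T=BL^+B_H^T$ satisfies $\absn T\le\kappa$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the matrix of Theorem \ref{thm:srs} for the union of $G$ and $H/k$, whose Laplacian is $L'=L+L_H/k$. Then $\Pi_{HH}=B_HL'^+B_H^T/k$ has spectral norm at most $1/k$, and
\[
T(I-\Pi_{HH})=BL^+(L'-L_H/k)L'^+B_H^T=\sqrt k\,\Pi_{EH} .
\]
Hence $T=\sqrt k\,\Pi_{EH}\sum_{j\ge0}\Pi_{HH}^j$. Now use $\absn{\Pi_{HH}^j}\le\min(\lambda^j,N^{O(1)}k^{-j})$.
\end{proof}

\subsection{Routing with Low Congestion}

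A \textbf{demand} is a vector $b\in\mathbb R^V$ with sum zero, and $b(X)$ is its sum over $X$.

\begin{theorem}[\cite{Rac02,HHR03}]\label{thm:racke}
For every unweighted multigraph on $V$ there is a rooted tree of depth $O(\log n)$, with leaf set $V$, that has the following property. Identify each node with the set $X$ of leaves below it, and let $d(X)$ be the number of edges leaving $X$. If demands $b_a$ satisfy $\sum_a|b_a(X)|\le d(X)$ at every node, then there are flows $f_a$ with $\partial f_a=b_a$ and load $O(\log^3n)$ on every edge.
\end{theorem}

This is usually stated for demands between pairs in a connected graph. For the form above, decompose the tree flow of each $b_a$ into paths, and hang the trees of the components from a common root.

We also use randomized rounding \cite{RT87} in the following form. Suppose independent random vectors in $[0,\beta]^D$, with $D\le N^{O(1)}$, have an expected sum of at most $\alpha$ in each coordinate. Then with high probability their sum is $O(\alpha+\beta\log N)$ in each coordinate.

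\subsection{Low Arboricity}

The \textbf{arboricity} of a symmetric matrix is the least number of forests that cover its off-diagonal support. If it is at most $a$, then each nonzero off-diagonal pair can be stored at one of its two indices, with at most $a$ pairs at each index.

\begin{theorem}[\cite{CCPP18}]\label{thm:ccpp}
Every weighted graph on $D$ vertices has a sparsifier \eqref{eq:sparsifier} that is a union of $O(\log D/\epsilon^2)$ forests. The sampling routine of \cite{SS08} finds one with high probability.
\end{theorem}

\begin{lemma}\label{lem:arb}
Let $M$ be symmetric of order $D\ge2$, with $\absn M\le\rho$, and let $0<\delta<\rho$. Then some symmetric $\widehat M$ of arboricity $O(\rho^2\log D/\delta^2)$ satisfies $\|\widehat M-M\|\le\delta$.
\end{lemma}

\begin{proof}
Take $p$ from \eqref{eq:perron} and put $P=\diag(p)$. Let $M'$ consist of the positive off-diagonal entries of $M$, and let $L'$ be the Laplacian with weights $p_ip_jM'_{ij}$. Then $P^{-1}L'P^{-1}=\Delta-M'$, where $\Delta$ is diagonal with entries in $[0,2\rho]$. This matrix has norm at most $3\rho$. If $L''$ sparsifies $L'$ with error $\delta/6\rho$, then $\Delta-P^{-1}L''P^{-1}$ is within $\delta/2$ of $M'$. Treat the negative off-diagonal entries in the same way, and keep the diagonal of $M$.
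\end{proof}

\section{The Main Result}

We begin with the congestion version of the problem. Flows are unscaled until Section \ref{sec:energy}.

\begin{definition}
A \textbf{cycle system of quality $\alpha$} for a graph with capacities $u$ consists of circulations $z_j$ of overlap at most $\alpha$, and linear functionals $y_j$, such that:
\begin{itemize}
\item every circulation $c$ equals $\sum_jy_j(c)z_j$;
\item if circulations $c_a$ have load at most $u$, then $\sum_a\sum_j|y_j(c_a)|\,|z_j|\le\alpha u$.
\end{itemize}
\end{definition}

The overlap bound does not grow with the capacity of an edge. This is the main difficulty: many small circulations through a large edge must be bundled together.

\subsection{Unit Capacities}

Our building block is the hypercube. The third part of the next lemma is the routing rule of \cite{VB81}.

\begin{lemma}\label{lem:cube}
The following hold in a hypercube.
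\begin{enumerate}
\item[(a)] There is a linear map $\rt$ from demands to flows with $\partial\rt(b)=b$, such that $\sum_a|b_a|\le\one$ implies $\sum_a|\rt(b_a)|\le\one$.
\item[(b)] Every circulation $c$ is a combination of $4$-cycles, with coefficients linear in $c$. Over a family of load at most $1$, the absolute coefficients of each $4$-cycle sum to at most $2$.
\item[(c)] If each vertex sends weight at most $1$ to a uniformly random vertex, correcting the coordinates in order, then each edge has expected load at most $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_i$ be the automorphism that flips coordinate $i$. It acts on demands and on flows.

(a) Put $b^0=b$ and $b^i=(b^{i-1}+\sigma_ib^{i-1})/2$, so that the last $b^i$ is zero. Send $(b^{i-1}(v)-b^{i-1}(\sigma_iv))/2$ along the edge from $v$ to $\sigma_iv$. Averaging preserves the assumed bound.

(b) Define $c^i$ by the same averaging. The last $c^i$ is zero, since $\sigma_i$ reverses the edges in direction $i$. For an edge $e$ in another direction, let $C_{e,i}$ be the $4$-cycle through $e$ and $\sigma_ie$, oriented along $e$. Flow conservation gives
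\[
c^{i-1}-c^i=\frac12\sum_ec^{i-1}_e\,C_{e,i} .
\]
Sum over $i$, and note that each $4$-cycle arises from four pairs $(e,i)$.

(c) An edge in direction $i$ can be used by $2^i$ sources, each with probability $2^{-i}$.
\end{proof}

Consider an unweighted multigraph on $V$ with $m'\le N^{O(1)}$ edges, its tree from Theorem \ref{thm:racke}, and an integer $\theta\ge1$. We glue cubes together along the tree to form the \textbf{router of width $\theta$}.

Each node $X$ gets a list of $r(X)$ representatives. The list of a leaf $v$ has $\lfloor d(v)/\theta\rfloor$ copies of $v$. At an internal node $X$, concatenate the lists of the children, call the resulting length $r^+(X)$, and keep the first
\[
r(X)=\min\big(\lfloor d(X)/\theta\rfloor,\ r^+(X)\big)
\]
entries. If $r(X)>0$, let $F_X$ be a smallest cube with at least $r(X)$ vertices. Give its vertices \emph{locations} in the list of $X$, using each entry at most twice. If $X$ is internal and $r^+(X)>0$, let $Q_X$ be a cube that contains $F_X$ and the cubes $F_Y$ of the children, where these exist, as disjoint faces. Packing these faces in order of decreasing size shows that $8r^+(X)$ vertices suffice. Locate the remaining vertices of $Q_X$ in the concatenated list, at most eight per entry.

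The router $Q$ is the union of the cubes $Q_X$, glued along the faces $F_X$. Each cube has dimension $O(\log N)$, each edge lies in at most two cubes, and $Q$ has at most $\lambda m'$ edges.

Delete the tree edge above every node with $r(X)=0$. Call the resulting subtrees \textbf{zones}, and call the set of leaves of the original tree in one zone a \textbf{class}. A demand is \textbf{balanced} if it sums to zero on every class.

\begin{lemma}\label{lem:router}
The router of width $\theta$ has the following properties.
\begin{enumerate}
\item[(a)] Each edge of $Q$ can be given $\theta$ paths between the locations of its ends, so that all these paths together use each edge of the multigraph at most $\lambda$ times.
\item[(b)] Vertices joined by $\theta$ parallel edges are in the same class. Vertices in different classes are separated by a node $X$ with $d(X)<\theta$.
\item[(c)] There is a linear map $\rt_Q$ from balanced demands to flows in $Q$, such that $\rt_Q(b)$ has net outflow $b$ once the vertices of $Q$ are identified with their locations. If $\sum_a|b_a(X)|\le d(X)$ at every node, then the flows $\rt_Q(b_a)$ have load at most $4\theta$.
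\end{enumerate}
\end{lemma}

\begin{proof}
(a) An edge of $Q$ whose locations are separated by $X$ lies in the cube of a proper ancestor of $X$. At most $12r(X)$ vertices of such a cube are located in $X$. So $X$ separates $O(r(X)\log^2N)$ edges of $Q$, and $\theta r(X)\le d(X)$. Apply Theorem \ref{thm:racke} to $\theta$ unit demands for each edge of $Q$, and round each flow to a simple path. Equal locations get the empty path.

(b) Every node containing exactly one end of the parallel edges has $d(X)\ge\theta$, and so $r(X)>0$ by induction from the leaves. If $u,v$ are in different classes, some node with $r=0$ contains exactly one of them, say $u$. The lowest node $X\ni u$ with $r(X)=0$ is a leaf or has $r^+(X)>0$. Hence $d(X)<\theta$.

(c) We claim that $\sum_a|b_a(X)|\le2\theta r(X)$. If $r(X)=0$, then $X$ is a union of classes. If $r(X)=\lfloor d(X)/\theta\rfloor>0$, then $d(X)\le2\theta r(X)$. Otherwise $r(X)=r^+(X)$, and the claim follows by induction.

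In each $Q_X$, spread $b(Y)$ evenly over $F_Y$ for each child $Y$, spread $-b(X)$ evenly over $F_X$, and route by Lemma \ref{lem:cube}(a). The demands at internal nodes cancel, and the load in each cube is at most $2\theta$.
\end{proof}

\begin{lemma}\label{lem:unit}
Consider an unweighted multigraph on $V$ with $N^{O(1)}$ edges, and its tree.
\begin{enumerate}
\item[(a)] There is a family of paths of overlap at most $\lambda$, and for any two connected vertices there is a random walk between them made of at most $\lambda$ of these paths. If each node $X$ separates weight at most $d(X)$ from a collection of weighted pairs, then the expected weighted use of each path is at most $2$.
\item[(b)] The multigraph, with unit capacities, has a cycle system of quality $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the router of width $1$, for which $r(X)=d(X)$. Let $J$ be the linear map that sends each edge of $Q$ to its path from Lemma \ref{lem:router}(a). These paths form our family.

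(a) Given $u\ne v$, pick a uniformly random vertex of $F_X$ for each node $X$ that separates them. Along the tree path from $u$ to $v$, consecutive picks lie in a common cube. Join both to one uniformly random vertex of that cube, as in Lemma \ref{lem:cube}(c). This gives a walk in $Q$ of length $O(\log^2N)$. Since $|F_X|\ge d(X)$, each vertex sends expected weight at most $1$ in each cube.

(b) Apply this to the ends of each edge $e$ and round. We get walks $P_e$ in $Q$ that together use each edge $O(\log N)$ times. For a circulation $c$ put $g=\sum_ec_eP_e$, so that
\begin{equation}\label{eq:unit}
c=\sum_ec_e(\one_e-JP_e)+Jg .
\end{equation}
The vector $\partial g$ is supported on the faces $F_v$ of the leaves, and sums to zero on each of them.

Assign each edge of $Q$ to one cube containing it, and write $g=\sum_Xg_X$ accordingly. For a child $Y$ of $X$, let $\beta_Y$ be the restriction of $\partial g_X$ to $F_Y$; put $\beta_Y=0$ for nodes without a face. Conservation gives $\partial g_X=\sum_Y\beta_Y-\beta_X$. By induction from the leaves, each $\beta_X$ sums to zero. Routing each $\beta_X$ inside its own face, we see that
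\[
g_X-\sum_Y\rt(\beta_Y)+\rt(\beta_X)
\]
is a circulation in $Q_X$. The sum of these circulations differs from $g$ only inside the faces of the leaves, where $J$ vanishes.

Expand these circulations by Lemma \ref{lem:cube}(b) and substitute in \eqref{eq:unit}. The $z_j$ are then the circulations $\one_e-JP_e$ and the images of $4$-cycles. They are integral and have load at most $\lambda$, so their overlap is at most $\lambda$. For a family $c_a$ of load at most $1$, the flows $g$ have load $O(\log N)$, and the circulations in each cube have load $O(\log^2N)$. So $\sum_a|y_j(c_a)|\le\lambda$ for each $j$.
\end{proof}

\subsection{General Capacities}

We now work from small capacities to large ones, and repeatedly replace the smallest edges by a router of width $k$. Nested embeddings with this kind of loss are familiar from expander routing \cite{GKS17}. The point to watch is that each step pays a factor $k$ in overlap only on original edges, so these factors do not multiply.

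\begin{theorem}\label{thm:cong}
Give $G$ capacities $u$ with $1\le u_e\le N^{O(1)}$.
\begin{enumerate}
\item[(a)] There is a cycle system of quality $\kappa$.
\item[(b)] Suppose flows of value $\omega_a>0$ between pairs $s_a\ne t_a$ have load at most $u$. Then there are flows $\psi_j$, of overlap at most $\kappa$ and with entries of size $N^{O(1)}$, and unit flows $\phi_a$ from $s_a$ to $t_a$, such that each $\phi_a$ is a signed sum of at most $\kappa$ of the $\psi_j$ and $\sum_a\omega_a|\phi_a|\le\kappa u$.
\end{enumerate}
\end{theorem}

\begin{proof}
Losing a factor $k$, assume all capacities are powers of $k$. Let $\ell=O(\log N/\log k)$ be least with $k^\ell>\sum_eu_e$.

\emph{The graphs.} We build multigraphs $G=G_0,G_1,\dots,G_\ell$ on $V$. The graph $G_i$ consists of the original edges of capacity at least $k^i$, and some new edges of capacity $k^i$. Call its edges of capacity $k^i$ \emph{thin} and the others \emph{wide}. Let $\bar G_i$ be the unweighted multigraph with one copy of each thin edge and $k$ copies of each wide edge. Fix a tree for $\bar G_i$, and let $Q_i$ be its router of width $k$. Then $G_{i+1}$ consists of the wide edges and the edges of $Q_i$, placed between their locations, with loops discarded. All these graphs have at most $\kappa m$ edges, and $G_\ell$ has no wide edges.

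Define a linear map $J_i$, from flows in $G_i$ or $\bar G_i$ to flows in $G$, that preserves $\partial$. An original edge, or a copy of one, is mapped to itself. To define $J_{i+1}$ on an edge of $Q_i$, average its $k$ paths in $\bar G_i$ and apply $J_i$. We claim that the flows $J_i\one_e$, for $e\in\bar G_i$, satisfy
\begin{equation}\label{eq:embed}
\text{overlap}\le k(2\lambda)^i,\qquad\sum_{e\in\bar G_i}k^i|J_i\one_e|\le(2\lambda)^iu ,
\end{equation}
where $\lambda$ is the bound of Lemma \ref{lem:router}(a). The copies of original edges contribute at most $k$ to the overlap and at most $u$ to the sum. The edges of $Q_{i-1}$ contribute at most $\lambda$ times the bounds for $i-1$. This proves \eqref{eq:embed} by induction.

\emph{Passing a flow up.} Split a flow $f$ in $G_i$ as $f^{\rm thin}+f^{\rm wide}$. By Lemma \ref{lem:router}(b), $\partial f^{\rm wide}$ is balanced. So if $\partial f$ is balanced, we can define
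\[
f^{\uparrow}=f^{\rm wide}+\rt_{Q_i}(\partial f^{\rm thin}),
\]
a flow in $G_{i+1}$ with the same net outflow. If a family of such flows has load at most $4^i$ times the capacities of $G_i$, then $\sum_a|\partial f_a^{\rm thin}(X)|\le4^ik^id(X)$. By Lemma \ref{lem:router}(c), the flows $f_a^\uparrow$ have load at most $4^{i+1}$ times the capacities of $G_{i+1}$.

\emph{Proof of (a).} Given a circulation $c_0=c$, put $c_{i+1}=c_i^\uparrow$ for $i<\ell$. Let $\bar c_i$ be $c_i^{\rm thin}$ minus the flow in $\bar G_i$ obtained by spreading $\rt_{Q_i}(\partial c_i^{\rm thin})$ over the paths of $Q_i$. Put $\bar c_\ell=c_\ell$. Each $\bar c_i$ is a circulation in $\bar G_i$, and $J_ic_i=J_i\bar c_i+J_{i+1}c_{i+1}$. Therefore
\[
c=\sum_{i=0}^\ell J_i\bar c_i .
\]
Expand $\bar c_i$ in the cycle system of $\bar G_i$ from Lemma \ref{lem:unit}(b), and apply $J_i$. For a family of load at most $u$, the circulations $\bar c_i$ have load at most $\lambda4^ik^i$. By \eqref{eq:embed}, the resulting system has quality $k\lambda^{O(\ell)}\le\kappa$.

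\emph{Proof of (b).} The $\psi_j$ are the images under $J_i$ of the paths that Lemma \ref{lem:unit}(a) provides in $\bar G_i$, for all $i$. The bounds on their overlap and entries follow from \eqref{eq:embed}.

We route each pair at random, independently of the others. At stage $i$ the pair $a$ owns a random list of paths in $G_i$, each of weight $\omega_a$. We maintain that the expected total load is at most $4^i$ times the capacities. At stage $0$ the list is one path, drawn from a path decomposition of the given flow.

Let $P$ be a listed path from $s$ to $t$ at stage $i<\ell$. Call a class \emph{relevant} if its zone meets the tree path from $s$ to $t$. There are $O(\log n)$ relevant classes. Starting at $s$, follow $P$ to its last vertex in the current class; this is an \emph{inner} piece. If that vertex is not $t$, continue to the next vertex in a relevant class; this is a \emph{connecting} piece. Repeat until $t$ is reached. No class is current twice, so there are $O(\log n)$ pieces.

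An inner piece $f$ has balanced net outflow. Unless it is empty, we draw a random path from $f^\uparrow$ and put it in the list for stage $i+1$. This maintains the load bound.

Suppose a node $X$ separates the ends of a connecting piece. We claim that no wide edge of the piece crosses $X$. Both ends of such an edge would lie in one class. That class is not relevant, since the piece meets relevant classes only at its two ends, which lie in different classes. The tree edge above $X$ would then belong to an irrelevant zone. But the ends of the piece are joined in the tree using only relevant zones and the tree path from $s$ to $t$, so $X$ would not separate them. This proves the claim.

So $X$ is crossed by a thin edge of every connecting piece whose ends it separates. The expected weight of these pieces is thus at most $4^ik^id(X)$. At stage $\ell$ we regard every listed path as a connecting piece, and the same bound holds. Replace each connecting piece by the random walk of Lemma \ref{lem:unit}(a), mapped by $J_i$, and let $\phi_a$ be the sum of these flows over all stages. It is a unit flow from $s_a$ to $t_a$, with $\lambda^{O(\ell)}\le\kappa$ terms. Each $\psi_j$ of stage $i$ has expected weighted use at most $2\cdot4^ik^i$.

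Finally we round. Until its first connecting piece appears, at a stage $i$ that does not depend on the random choices, the pair $a$ owns a single path from $s_a$ to $t_a$. If $i<\ell$, then $s_a$ and $t_a$ lie in different classes. By Lemma \ref{lem:router}(b), fewer than $k$ edges of $G_i$, all thin, separate them. So $\omega_a\le4^ik^{i+1}$. The same holds for $i=\ell$, by the choice of $\ell$. Hence at every stage $i'$, one pair contributes at most $\kappa k^{i'}$ to the use of any $\psi_j$. With high probability the total use of each $\psi_j$ of stage $i'$ is then at most $\kappa k^{i'}$, and \eqref{eq:embed} finishes the proof.
\end{proof}

\subsection{From Congestion to Energy}\label{sec:energy}

Bounds on both congestion and stretch give a bound on energy, by interpolation; see \cite{LN09} for this idea in oblivious routing. Theorem \ref{thm:cong} controls only congestion. But low congestion forces low stretch on average, and we can start afresh with whatever was stretched too much.

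\begin{theorem}\label{thm:energy}
\begin{enumerate}
\item[(a)] There is a factorization $K=ZY$ with $\absn Z,\absn Y\le\kappa$, in which the columns of $Z$ are scaled circulations and each row of $Z$ has at most $\kappa$ nonzero entries.
\item[(b)] Let $H$ be as in Lemma \ref{lem:cross}. There is a matrix $\Phi=\Psi\Xi$ with $B^T\Phi=B_H^T$ and $\absn\Phi\le\kappa$. Each row of $\Psi$ and each column of $\Xi$ has at most $\kappa$ nonzero entries, all of size $N^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T=K$ in (a), and $T=BL^+B_H^T$ in (b). By Theorem \ref{thm:srs} and Lemma \ref{lem:cross}, $\absn T\le\rho$ for some $1\le\rho\le\kappa$. Apply \eqref{eq:perron} to $\left(\begin{smallmatrix}0&T\\T^T&0\end{smallmatrix}\right)$. We get vectors $p,q$ with entries in $[1,N^{O(1)}]$ such that $|T|q\le2\rho p$ and $|T|^Tp\le2\rho q$.

We settle the columns $T_a$ in rounds. Let $U$ be the set of unsettled columns, and put
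\[
v=\sum_{a\in U}q_a|T_a|+\frac p{\|p\|^2},\qquad\text{so that}\qquad p^Tv\le3\rho\sum_{a\in U}q_a^2 .
\]
The unscaled versions of the flows $q_aT_a$ have load at most $u$, where $u_e=\sqrt{w_e}\,v_e$. These capacities have ratio $N^{O(1)}$, so Theorem \ref{thm:cong} applies after multiplying everything by a common factor.

In case (a) it gives $T_a=\sum_jY_{ja}z_j$, with scaled circulations $z_j$, and we put $\Theta_a=\sum_j|Y_{ja}|\,|z_j|$. In case (b), $a$ is an edge of $H$ of weight $w_a$, and its flow has value $\omega_a=q_a\sqrt{w_a}$. We let $\Phi_a$ be the scaled version of $\sqrt{w_a}\,\phi_a$, and put $\Theta_a=|\Phi_a|$. In both cases $\sum_{a\in U}q_a\Theta_a\le\alpha v$ for some $\alpha\le\kappa$. Therefore
\[
\sum_{a\in U}q_a\,p^T\Theta_a\le3\alpha\rho\sum_{a\in U}q_a^2 .
\]
Settle the columns with $p^T\Theta_a\le6\alpha\rho q_a$, and keep their present representations. By Markov's inequality they carry at least half of $\sum_{a\in U}q_a^2$. So there are $O(\log N)$ rounds, and the total overlap is at most $\kappa$. The final matrix $\Theta$ satisfies
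\[
\Theta q\le\kappa p,\qquad\Theta^Tp\le\kappa q .
\]

In case (b), the Schur test gives $\absn\Phi\le\kappa$. The columns of $\Psi$ are the scaled flows $\psi_j$ of all rounds, and $\Xi$ holds the coefficients.

In case (a), let the columns of $Z$ be the $z_j$ of all rounds, and set $Y_{ja}=0$ unless $a$ was settled in the round of $z_j$. Then $K=ZY$ and $\Theta=|Z||Y|$. Discard each $j$ for which $z_j$ or row $j$ of $Y$ is zero. Multiply each remaining $z_j$ by a positive number, and divide row $j$ of $Y$ by it, so that $|Z|^Tp=|Y|q$. Call this vector $p'$. Then $|Z|p'=\Theta q\le\kappa p$ and $|Y|^Tp'=\Theta^Tp\le\kappa q$. The Schur test bounds both $\absn Z$ and $\absn Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $K=KK^T=Z(YY^T)Z^T$. The matrix $YY^T$ has order at most $\kappa m$, and $\absn{YY^T}\le\kappa$. Lemma \ref{lem:arb}, with $\delta=\epsilon/\kappa$, gives a matrix $A$ of arboricity $\kappa/\epsilon^2$ such that $\|ZAZ^T-K\|\le\epsilon$. The range of this symmetric error matrix lies in the cycle space. It therefore lies between $-\epsilon K$ and $\epsilon K$.
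\end{proof}

\section{Applications to Approximating Resistance Queries}

To use Lemma \ref{lem:delete} we also need the electrical flow from $s$ to $t$ on the failed edges. Theorem \ref{thm:energy}(b) will supply it when $s,t$ are adjacent in a graph $H$ with $L_H\preceq L$. So we construct one such $H$ in which every pair is joined by a short path.

\subsection{Short Paths for All Pairs}

The \textbf{length} of an edge is the reciprocal of its weight. We first allow extra vertices. The construction repeats an expander decomposition from the bottom up, as is done for congestion in \cite{LRW25}, but it smooths each cluster by a harmonic function.

\begin{lemma}\label{lem:level}
Let $\mu\ge0$ be a nonzero vector on $V$, and put $L_\mu=L+\diag(\mu)$. There are a partition of the support of $\mu$ into parts $C$, and functions $p_C\ge0$ on $V$ with $\sum_Cp_C=\one$, that satisfy the following. Put
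\[
\gamma(v)=\sum_C\Big(\sum_uw_{uv}\big(p_C(u)-p_C(v)\big)^2+\mu(v)\big(\one_C(v)-p_C(v)\big)^2\Big),
\]
and let $\bar x_C$ be the $\mu$-weighted mean of $x$ on $C$.
\begin{enumerate}
\item[(a)] $\gamma(V)\le\mu(V)/50$ and $\diag(\gamma)\preceq L_\mu$.
\item[(b)] If $\nu\ge0$ and $\diag(\nu)\preceq L_\mu$, then for all $x$,
\[
\sum_C\sum_v\nu(v)\,p_C(v)^2(x_v-\bar x_C)^2\le\lambda L(x).
\]
\end{enumerate}
If $\mu(V)\le1/n$, the partition can be taken to have a single part.
\end{lemma}

\begin{proof}
The form $S(x)=\min_y\big(L(y)+\sum_v\mu(v)(x_v-y_v)^2\big)$ is a Schur complement of a Laplacian. So it is the Laplacian of a graph on the support of $\mu$. Taking $y=0$ shows that its degrees are at most $\mu$, and taking $y=x$ shows that $S(x)\le L(x)$.

Put $\varphi=1/(200\log_2n)$. Starting from a single part, split a part whenever Cheeger's inequality produces a cut in it whose $S$-weight is at most $\varphi$ times the $\mu$-mass of either side. Charge each cut to the side with fewer vertices. At the end,
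\[
\sum_CS(\one_C)\le\frac{\mu(V)}{100},\qquad
\sum_C\sum_{v\in C}\mu(v)(x_v-\bar x_C)^2\le\frac2{\varphi^2}L(x).
\]
If $\mu(V)\le1/n$, a single part satisfies both bounds, since $(x_u-x_v)^2\le nL(x)$.

Let $p_C=L_\mu^{-1}(\mu\one_C)$, which is the minimizer $y$ for $x=\one_C$. The entries of $L_\mu^{-1}$ are nonnegative, and $L_\mu\one=\mu$. So the $p_C$ are nonnegative and sum to $\one$. Also $\gamma(V)\le2\sum_CS(\one_C)$.

Expanding the squares in $\gamma$ and using $L_\mu p_C=\mu\one_C$ gives $\gamma=L_\mu(\one-\sum_Cp_C^2)$. Hence the nonnegative matrix $L_\mu^{-1}\diag(\gamma)$ has row sums at most $1$. Its spectral radius is then at most $1$, which proves (a).

For (b), use the ground state identity for the entrywise product $py$:
\[
L_\mu(py)=\sum_{uv\in E}w_{uv}\,p(u)p(v)(y_u-y_v)^2+\sum_vp(v)\,(L_\mu p)(v)\,y_v^2 .
\]
Take $p=p_C$ and $y=x-\bar x_C\one$, and sum over $C$. The first terms total at most $L(x)$, and the second terms at most $2L(x)/\varphi^2$.
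\end{proof}

\begin{lemma}\label{lem:hubs}
There is a weighted graph $\Lambda$ on $O(n\log N)$ vertices, including $V$, such that:
\begin{enumerate}
\item[(a)] any $s,t\in V$ are joined in $\Lambda$ by a path of length at most $\lambda R_G(s,t)$;
\item[(b)] every $x\in\mathbb R^V$ has an extension $\bar x$ with $L_\Lambda(\bar x)\le\lambda L(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=\lceil\log_2(4mnW)\rceil+1$. We build levels $0,1,2,\dots$, each with parts $C$, functions $p_C$ and a vector $\gamma_i$. At level $0$ the parts are the single vertices, $p_C=\one_C$, $\bar x_{\{v\}}=x_v$, and $\gamma_0$ is twice the weighted degree. At each level put
\[
b_C=\min\big(1,\max(0,4p_C-2)\big),\qquad b_i=\sum_{C\text{ at level }i}b_C .
\]
The $b_C$ of one level have disjoint supports, since $b_C>0$ requires $p_C>1/2$. Level $i\ge1$ is given by Lemma \ref{lem:level} for $\mu_i$, where
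\[
\mu_1=\gamma_0/h,\qquad\mu_{i+1}=\mu_i\one_{\{b_i<1\}}+\gamma_i/h .
\]
Stop at the first level $i\ge1$ with a single part. There $b_i=\one$. At earlier levels $\gamma_i\ne0$, so $\mu_{i+1}\neq0$.

If $b_i(v)<1$, then $\gamma_i(v)\ge\mu_i(v)/16$. So $\mu_{i+1}(V)\le17\gamma_i(V)\le\mu_i(V)/2$. As $\mu_1(V)\le4mW$, we stop by level $h$. Moreover $L_{\mu_{i+1}}\preceq(1+1/h)L_{\mu_i}$, and hence
\begin{equation}\label{eq:dom}
\diag(\gamma_j)\preceq3L_{\mu_i}\qquad\text{for }1\le i\le j .
\end{equation}

The vertices of $\Lambda$ are the parts of all levels, with level $0$ identified with $V$. For parts $C,C'$ at levels $i<l$, define
\[
g=b_C\,b_{C'}\prod_{i<j<l}(1-b_j),\qquad w_g=\sum_{v:\,g(v)>0}\ \sum_{j=i}^l\gamma_j(v),
\]
and join $C$ to $C'$ by an edge of weight $w_g$. Edges of weight zero are omitted from $\Lambda$.

(a) Fix $v$, and send $g(v)$ from $C$ to $C'$ for every such pair. Since $b_i=\one$ at the first and last levels, the sums telescope: a part $C$ sends $b_C(v)$ unless it is the last part, and receives $b_C(v)$ unless it is at level $0$. So this is a unit flow from $v$ to the last part. It uses at most one pair for each $(i,l)$.

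The numbers $g(s)-g(t)$ thus form a unit flow from $s$ to $t$ on at most $2h^2$ pairs. Every cut between $s$ and $t$ contains a pair with $|g(s)-g(t)|\ge1/(2h^2)$, so there is a path of such pairs. Across an edge $uv$ of $G$, the factor of $g$ from level $j$ changes by at most $4\max|p_{C''}(u)-p_{C''}(v)|$, over parts $C''$ at level $j$. By Cauchy--Schwarz, $L(g)\le16(h+1)w_g$. Each pair on the path therefore has
\[
\frac1{4h^4}\le R_G(s,t)\,L(g)\le16(h+1)\,R_G(s,t)\,w_g .
\]
So it is an edge of $\Lambda$ of length at most $\lambda R_G(s,t)$.

(b) Extend $x$ by the means $\bar x_C$. Fix $i\le j\le l$ with $i<l$. Each $v$ has $g(v)>0$ for at most one pair $C,C'$ at levels $i,l$. Its contribution to $L_\Lambda(\bar x)$ is at most
\[
2\gamma_j(v)(x_v-\bar x_C)^2+2\gamma_j(v)(x_v-\bar x_{C'})^2,
\]
and here $p_C(v),p_{C'}(v)>1/2$. The first terms vanish if $i=0$. Otherwise they sum to at most $\lambda L(x)$, by \eqref{eq:dom} and Lemma \ref{lem:level}(b). The same reasoning bounds the second terms if $j=l$. If $j<l$, then $g(v)>0$ implies $b_{j'}(v)<1$ for $j<j'<l$. So $\gamma_j(v)\le h\mu_l(v)$, and Lemma \ref{lem:level}(b) applies with $\nu=\mu_l$. Now sum over the $O(h^3)$ triples $(i,j,l)$.
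\end{proof}

\begin{lemma}\label{lem:paths}
There are a multigraph $H$ on $V$, with weights in $[N^{-O(1)},N^{O(1)}]$ and $L_H\preceq L$, and sets $H_v$ of at most $\lambda$ edges whose union is $H$, such that $H_s\cup H_t$ contains a path from $s$ to $t$ of length at most $\lambda R_G(s,t)$ for all $s,t$.
\end{lemma}

\begin{proof}
Let $\Delta$ range over the powers of two from $1/(nW)$ to $\lambda n$. For each $\Delta$, the sparse cover theorem of Awerbuch and Peleg \cite{AP90} gives subtrees of $\Lambda$ of radius $O(\Delta\log N)$. Each vertex lies in $O(\log N)$ of them, and any two vertices at distance at most $\Delta$ lie in a common one.

In each subtree, list the vertices of $V$ as $v_0,v_1,\dots$ in depth-first order. For $i\ge1$, join $v_i$ to $v_{i-2^j}$ by an edge of weight $1/\Delta$, where $2^j$ is the largest power of two dividing $i$. These edges form a tree of depth $O(\log n)$ rooted at $v_0$. Let $H$ be the union of these trees, and let $H_v$ consist of the paths from $v$ to their roots. Lemma \ref{lem:hubs}(a) gives the required path from $s$ to $t$.

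Each new edge corresponds to a path of length $O(\Delta\log N)$ in its subtree of $\Lambda$. By Cauchy--Schwarz, the energy of $x$ on the new edge is at most $O(\log N)$ times the energy of $\bar x$ on this path. For a fixed subtree and a fixed $j$, these paths follow disjoint stretches of an Euler tour, so they use each edge at most twice. Thus $L_H(x)\le\lambda L_\Lambda(\bar x)\le\lambda L(x)$. Divide all weights of $H$ by this last $\lambda$.
\end{proof}

\subsection{The Labels}

\begin{proof}[Proof of Theorem \ref{thm:labels}]
If $\epsilon<1/N$, each label can hold the whole graph. So assume $\epsilon\ge1/N$. It suffices to obtain error $O(\epsilon)$ when $\epsilon$ is below a small constant.

Take $H$ from Lemma \ref{lem:paths}, and $Z,Y,\Phi=\Psi\Xi$ from Theorem \ref{thm:energy}. Let $T=BL^+B_H^T$. Since $B^T\Phi=B_H^T$,
\begin{equation}\label{eq:T}
T=(I-K)\Phi=\Phi-ZY\Phi .
\end{equation}
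Consider the symmetric matrix
\[
M=\begin{pmatrix}YY^T&Y\Phi\\\Phi^TY^T&T^TT\end{pmatrix},
\]
indexed by the columns of $Z$ and the edges of $H$. It has $\absn M\le\kappa$. Apply Lemma \ref{lem:arb} with $\delta=\epsilon/\kappa$, for a large enough $\kappa$. We get $\widehat M$ of arboricity $\kappa/\epsilon^2$, with blocks $\widehat M_{11},\widehat M_{12},\widehat M_{22}$. The \emph{record} of an index consists of its diagonal entry and the at most $\kappa/\epsilon^2$ off-diagonal entries stored at it. A principal submatrix of $\widehat M$ is determined by the records of its indices.

Besides an identifier and the parameters $n,m,W,\epsilon$, the labels contain the following.
\begin{itemize}
\item An edge $e$ holds row $e$ of $Z$, row $e$ of $\Psi$, and the records of the columns of $Z$ that are nonzero at $e$.
\item A vertex $v$ holds, for each edge of $H_v$, its ends, its weight, its column of $\Xi$ and its record.
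\end{itemize}
Each label consists of $\kappa/\epsilon^2$ numbers.

Given $s\ne t$ and $F$, find a shortest path from $s$ to $t$ in $H_s\cup H_t$. Let $x$ be the unit flow along it, scaled by the weights of $H$. Write $R=R_G(s,t)$. Then $\|x\|^2\le\lambda R$, and $f=Tx$ is the scaled electrical flow. Put
\[
\widehat f=\Psi\Xi x-Z\widehat M_{12}x,\qquad\widehat K=Z\widehat M_{11}Z^T,\qquad\tau=\frac\epsilon{nmW}.
\]
The labels determine $\widehat f_F$ and $\widehat K_{FF}$, and hence the estimate
\[
\widehat R=x^T\widehat M_{22}x+\widehat f_F^{\,T}\big(\widehat K_{FF}+\tau I\big)^{-1}\widehat f_F .
\]

We compare this with $R_\tau=R+\|f_F\|_\tau^2$. The first term differs from $R$ by at most $\delta\|x\|^2\le\epsilon R$. As in the proof of Theorem \ref{thm:main}, $(1-\epsilon)K\preceq\widehat K\preceq(1+\epsilon)K$. So the second term is $(1\pm O(\epsilon))\|\widehat f_F\|_\tau^2$. By \eqref{eq:T},
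\[
\widehat f-f=Z(Y\Phi-\widehat M_{12})x .
\]
This error is a scaled \emph{circulation}, of norm at most $\|Z\|\,\delta\,\|x\|\le\epsilon\sqrt R$. By Lemma \ref{lem:delete}, $\|\widehat f_F-f_F\|_\tau\le\epsilon\sqrt R$, however ill-conditioned $K_{FF}$ may be. It follows that $\widehat R=(1\pm O(\epsilon))R_\tau$.

If $s,t$ are connected in $G-F$, then $R_{G-F}(s,t)\le n$, and Lemma \ref{lem:delete} gives $R_\tau\le R_{G-F}(s,t)\le(1+\epsilon)R_\tau$. If they are not, it gives $R_\tau\ge n/\epsilon$. We report disconnection when $\widehat R>2n$, and return $\widehat R$ otherwise.

It remains to count bits. All dimensions and all stored numbers are at most $N^{O(1)}$ in size. The only matrix that we invert has least eigenvalue at least $\tau\ge N^{-O(1)}$, and $R_\tau\ge1/N$. So rounding the stored numbers to $O(\log N)$ bits changes $\widehat R$ by at most $\epsilon R_\tau$. The decoder computes one shortest path and solves one linear system.
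\end{proof}

\begin{corollary}
If each vertex of $G$ has at most $d$ neighbors, then labels of $d\kappa/\epsilon^2$ bits give the conclusion of Theorem \ref{thm:labels} under any number of failures of edges and of vertices other than $s,t$.
\end{corollary}

\begin{proof}
Append to each vertex label the labels of its incident edges.
\end{proof}

\section{Final Note}

The construction uses linear algebra, multicommodity flows, sweep cuts, the decompositions of \cite{HHR03,AP90} and random sampling, all on objects of size $N^{O(1)}$. With real arithmetic, the labels can therefore be found in randomized time $N^{O(1)}$. We have not tried to make either the construction or the decoding run in nearly linear time.

We do not know whether $\kappa$ can be made polylogarithmic, in either theorem, or whether the dependence on $W$ can be removed. For Theorem \ref{thm:main} the whole superpolylogarithmic loss comes from Theorem \ref{thm:cong}(a), so better cycle systems would improve it directly.

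\end{document}
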